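\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}
\newcommand{\en}[1]{\left\|#1\right\|_{\EE}}
\newcommand{\Track}{\operatorname{Track}}

\title{The Optimal Complexity of Smooth Non-Convex\\ Finite-Sum Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\ep$-stationary point of $\Phi=f\circ g$, where $f$ averages $n$ smooth functions and $g$ averages $m$ smooth mappings. The best known bound on the number of Incremental First-order Oracle (IFO) calls is $\cO(n+m+\sqrt{n+m}\,(M_g^2L_f+M_fL_g)\Delta\ep^{-2})$. Here $M_f,M_g$ are Lipschitz constants, $L_f,L_g$ are smoothness constants, and $\Delta$ is the initial gap. The chain-rule constant $M_g^2L_f+M_fL_g$ can be arbitrarily larger than the actual Lipschitz constant $L_\Phi$ of the sampled gradients. We remove it from the leading term and obtain
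\[
\cO\Big(n+m+\sqrt{n+m}\,L_\Phi\Delta\ep^{-2}+m^{3/4}\sqrt{M_gL_fL_g}\,\Delta\ep^{-3/2}\Big).
\]
This bound is dimension-free and needs neither Frobenius-norm smoothness nor bounded outer gradients. It follows from a finer bound that is never worse than the known one. Under two explicit conditions on $\Delta$ and $\ep$, we prove that the finer bound is optimal among all randomized algorithms, in every parameter and up to an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the finite-sum compositional problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ \Phi(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1m\sum_{j=1}^mg_j,
\end{equation}
with continuously differentiable $f_i:\RR^l\to\RR$ and $g_j:\RR^d\to\RR^l$. No convexity is assumed. The gradient $\nabla\Phi$ is the average of the \emph{sampled gradients}
\[
\psi_{ij}(x)=\partial g_j(x)^\top\nabla f_i(g(x)).
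\]
Two standard examples are the following.
\begin{itemize}
\item \textbf{Mean--variance portfolio selection.} Here $g_j(x)=(x,\langle r_j,x\rangle)$ for return vectors $r_j$. The $f_i$ are quadratic, so their gradients are unbounded.
\item \textbf{Entropic risk minimization.} Here $\Phi=\vartheta\log(\frac1m\sum_je^{\ell_j/\vartheta})$ for losses $\ell_j$. The logarithm undoes much of the curvature of the exponentials, so $\psi_{ij}$ is far smoother than the chain rule suggests.
\end{itemize}

Let $L_\Phi$ be a Lipschitz constant of the $\psi_{ij}$. If $g(x)$ were available for free, single-level variance reduction would solve \eqref{eq:problem} with $\cO(n+m+\sqrt{n+m}\,L_\Phi\Delta\ep^{-2})$ calls. In fact $g(x)$ costs $m$ calls and has to be estimated. The SARAH-Compositional method of \citet{yuan2019} estimates it recursively. Their finite-sum theorem has the same form, but with $L_\Phi$ replaced by $A+B$, where
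\[
A=M_g^2L_f,\qquad B=M_fL_g.
\]
Thus it gains nothing when $L_\Phi\ll A+B$, and it charges the curvature of each level to the size of the other.

We determine which of these costs are necessary. Put $G=M_fM_g$ and
\begin{equation}\label{eq:V}
\begin{gathered}
\bar n=\min\{n,\lceil G^2/\ep^2\rceil\},\qquad \bar m=\min\{m,\lceil G^2/\ep^2\rceil\},\\
V=\min\Big\{m^{3/4}\sqrt{M_gL_fL_g\,\ep},\ \ \sqrt m\,A,\ \ mL_\Phi\Big\}.
\end{gathered}
\end{equation}
We give an algorithm, SARAH-Taylor, whose IFO complexity is of order
\begin{equation}\label{eq:C}
\cC=m+\bar n+\Big(\sqrt{\bar n}\,\min\{A,L_\Phi\}+\sqrt{\bar m}\,\min\{B,L_\Phi\}+V\Big)\frac{\Delta}{\ep^2},
\end{equation}
and we prove a matching lower bound. The three terms in parentheses pay for the outer gradient, the inner Jacobian and the inner value, respectively. Table~\ref{table} summarizes the comparison.

\begin{table}[t]
\centering\small
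\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Result & Coefficient of $\Delta\ep^{-2}$ & Norm for $L_g$\\ \hline\hline
\citet{yuan2019} & $\sqrt{n+m}\,(A+B)$ & Frobenius\\ \hline
Corollary~\ref{cor}(i), $M_f=\infty$ allowed & $\sqrt{n+m}\,L_\Phi+m^{3/4}\sqrt{M_gL_fL_g\ep}$ & operator\\ \hline
Upper bound, Theorem~\ref{thm:upper} & $\sqrt{\bar n}\min\{A,L_\Phi\}+\sqrt{\bar m}\min\{B,L_\Phi\}+V$ & operator\\ \hline
Lower bound, Theorem~\ref{thm:lower} & $\sqrt{\bar n}\min\{A,L_\Phi\}+\sqrt{\bar m}\min\{B,L_\Phi\}+V$ & either\\ \hline
\end{tabular}
\caption{IFO complexities for \eqref{eq:problem}, omitting absolute constants and an additive $\cO(n+m)$.}
\label{table}
\end{table}

\medskip\noindent\textbf{Related Works }
Stochastic compositional gradient methods were analyzed by \citet{wang2017}, and SVRG-type versions by \citet{lian2017} and \citet{huo2018}. The recursive estimator of SARAH and SPIDER \citep{nguyen2017,fang2018} led to the order $\sqrt{n+m}\,\ep^{-2}$, obtained concurrently by \citet{yuan2019} and \citet{zhang2021}; see \citet{jiang2022} for a later online method. To our knowledge these remain the best bounds for \eqref{eq:problem}. Their leading coefficients are products of the constants of the separate levels.

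For a convex, deterministic outer function, \citet{trandinh2020}, \citet{zhang2022} and \citet{wu2024} study variance-reduced prox-linear methods; the last paper works with operator norms. Correcting a value estimator by a Jacobian stored at a snapshot is an idea we take from \citet{zhou2018} and \citet{zhang2022}. The latter use it within SVRG and obtain a factor $m^{4/5}$ for non-smooth $f$. The exponents $3/4$ and $3/2$ are also known for single-level finite sums with a Hessian oracle. See \citet{emmenegger2022} for lower bounds, and \citet[\S2.3]{zhou2026} for an account of the recursive Taylor estimators of Zhou and Gu and the matching lower bound of Wu et al. Our normalized steps come from \citet{fang2018} and \citet{zhang2021}. Calling different oracles at different frequencies is in the spirit of gradient sliding \citep{lan2016}.

Our lower bounds use the gated chains and the radial map of \citet{carmon2020}, and confine noise to a single link as in \citet{arjevani2023}. \citet{peng2026} proved the single-level bound $\Omega(n+\sqrt nL\Delta\ep^{-2})$ for individually smooth components, by spreading each hidden direction over all components. We use this principle as well. Our Instance~II is a variant of their construction in which the components are also Lipschitz.

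\medskip\noindent\textbf{Contributions }
First, we improve the finite-sum theorem of \citet{yuan2019} to \eqref{eq:C}, with the same oracle and accuracy criterion and under weaker assumptions. The main step is to run recursive estimators on inexact inputs while charging their variance only to the smoothness of the exact quantities. Second, we show that \eqref{eq:C} is optimal, even under their stronger assumptions. The term $V$ requires a new compositional instance, in which all sampled gradients coincide and the difficulty lies in computing $g(x)$. We do not address the online case.

\medskip\noindent\textbf{Notational Conventions }
The symbols $\cO,\Omega,\Theta$ hide absolute constants only, except in Corollary~\ref{cor}(ii). We write $\|\cdot\|$ for the Euclidean and operator norms, and $[N]=\{1,\dots,N\}$. For a family $(a_k)$ indexed by $i$, $j$ or $(i,j)$, we write $\av{a_k}$ for the root mean square of $\|a_k\|$ over $k$. This is a norm on families, it does not increase when an index is averaged out, and $\av{J_j^\top v_i}\le\av{J_j}\av{v_i}$. For a random vector or family, $\en{v}=(\EE\|v\|^2)^{1/2}$ and $\en{a_k}=(\EE\av{a_k}^2)^{1/2}$.

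\medskip\noindent\textbf{Organization }
\S\ref{sec:algo} gives the assumptions and the algorithm, \S\ref{sec:rates} states the results, and \S\ref{sec:conclusion} concludes. The theorems are proved in \S\ref{sec:proofs} and the auxiliary lemmas in \S\ref{sec:aux}.

\section{SARAH-Taylor for Compositional Optimization}\label{sec:algo}

\begin{definition}[IFO]
One call returns either $[g_j(x),\partial g_j(x)]$ or $[f_i(y),\nabla f_i(y)]$, for an index and a point chosen by the algorithm. The algorithm knows the dimensions and the constants below. Its queries and its output are arbitrary measurable functions of a random seed and the earlier answers.
\end{definition}

\begin{definition}[$\ep$-accurate output]
A random point $\widetilde x$ is $\ep$-accurate if $\EE\|\nabla\Phi(\widetilde x)\|^2\le\ep^2$.
\end{definition}

\begin{assumption}[Finite gap]\label{as:gap}
The starting point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.
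\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For all $x,x'\in\RR^d$ and $y,y'\in\RR^l$,
\begin{align*}
\av{\partial g_j(x)-\partial g_j(x')}&\le L_g\|x-x'\|,\\
\av{\nabla f_i(y)-\nabla f_i(y')}&\le L_f\|y-y'\|,\\
\av{\psi_{ij}(x)-\psi_{ij}(x')}&\le L_\Phi\|x-x'\|.
\end{align*}
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
For all $x,y$ we have $\av{\partial g_j(x)}\le M_g$ and $\av{\nabla f_i(y)}\le M_f$.
\end{assumption}

All constants are positive and finite, except that the upper bound allows $M_f=\infty$. In that case $B=G=\infty$, $\bar n=n$ and $\bar m=m$. By the product rule the third smoothness inequality always holds with constant $A+B$, so we assume $L_\Phi\le A+B$.

The \emph{uniform version} of the assumptions requires each inequality for every individual index, with the Frobenius norm in the first line of Assumption~\ref{as:smooth}. This stronger version is the hypothesis of \citet{yuan2019}.

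\paragraph{Parameters.} We set
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha=\frac{\ep}{140},\qquad \eta=\frac{\alpha}{L_\Phi},\qquad T=2\Big\lceil\frac{\Delta}{2\alpha\eta}\Big\rceil,\qquad \tau=\frac{\alpha}{M_gL_f},\qquad S_0=\Big\lceil\Big(\frac G\alpha+12\Big)^2\Big\rceil,\\
R=\max\bigg\{\frac{\sqrt m\,\tau}{M_g},\ \Big(\frac{\sqrt m\,\tau}{L_g}\Big)^{1/2}\bigg\},\qquad Q=\Big\lceil\frac R\eta\Big\rceil,\qquad \Lambda=\frac{2\sqrt m\,\tau}{R},\qquad \Lambda'=M_gL_f\Lambda.
\end{gathered}
\end{equation}
The algorithm takes $T$ steps of length at most $\eta$, in epochs of $Q$ steps. It estimates $g$ to accuracy $\cO(\tau)$ and $\nabla\Phi$ to accuracy $\cO(\alpha)$.

\paragraph{The tracker.} Every estimate comes from one routine, $\Track[a_{k,t};\lambda,\delta,P]$. At times $t=0,1,\dots$, counted from its start, it outputs an estimate $\hat a_t$ of the average of a family of vectors $(a_{k,t})_k$. Each entry of the family costs $\cO(1)$ calls. The parameters are a rate of change $\lambda$, an accuracy $\delta$ and a restart budget $P\ge1$. Let
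\[
\rho=\max\{\delta,\lambda\eta\},\qquad s=\max\{1,\lfloor\delta/(\lambda\eta)\rfloor\},\qquad q=\lceil\sqrt P\,\delta/\rho\rceil,\qquad b=\lceil\sqrt P\,\rho/\delta\rceil.
\]
All indices below are drawn uniformly, with replacement, and independently of the past.
\begin{itemize}
\item \emph{Restart}, if $sq$ divides $t$. The exact average costs $n$, $m$ or $n+m$ calls for the families we use, according as $k$ is $i$, $j$ or $(i,j)$. If this cost is at most $P$, let $\hat a_t$ be the exact average. Otherwise let it be the average of $S_0$ random entries.
\item \emph{SARAH update}, if $s$ divides $t$ and $sq$ does not. Draw $k_1,\dots,k_b$ and set
\[
\hat a_t=\hat a_{t-s}+\frac1b\sum_{r=1}^b(a_{k_r,t}-a_{k_r,t-s}).
\]
\item \emph{Skip}, at all other times. Set $\hat a_t=\hat a_{t-1}$.
\end{itemize}
In our uses a sampled restart occurs only if $P\ge\lceil G^2/\ep^2\rceil$. Hence every restart costs $\cO(P)$ calls.

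Algorithm~\ref{alg} estimates $g$ by tracking its Taylor remainder around a snapshot. It then estimates $\nabla\Phi$ in one of three ways. Option (a) treats the two levels jointly, (b) saves calls at the outer level, and (c) saves calls at the inner level. Only vectors are tracked, which is why no Frobenius norm is needed.

\begin{algorithm}[t]
\caption{SARAH-Taylor}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0$ and the parameters \eqref{eq:params}. If $2L_\Phi\Delta\le\ep^2$, return $x_0$.
\STATE Use (b) if $A<L_\Phi/2$. Use (c) if $A\ge L_\Phi/2$, $B<L_\Phi$ and $n\le m$. Otherwise use (a).
\FOR{$t=0$ \TO $T-1$}
\IF{$Q$ divides $t$}
\STATE Set $\bar x=x_t$, compute $g(\bar x)$ and $\partial g(\bar x)$, and start the trackers marked $*$ afresh.
\ENDIF
\STATE $y_t=g(\bar x)+\partial g(\bar x)(x_t-\bar x)+\Track^*[\,g_j(x_t)-g_j(\bar x)-\partial g_j(\bar x)(x_t-\bar x);\ \Lambda,\tau,m]$
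\STATE (a) \ $F_t=\Track[\,\partial g_j(x_t)^\top\nabla f_i(y_t);\ L_\Phi,\alpha,\bar n+\bar m]$
\STATE (b) \ $v_t=\Track[\,\nabla f_i(y_t);\ M_gL_f,\alpha/M_g,\bar n]$, then $F_t=\Track[\,\partial g_j(x_t)^\top v_t;\ L_\Phi,\alpha,\bar m]$
\STATE (c) \ $F_t=\Track^*[\,\partial g(\bar x)^\top\nabla f_i(y_t);\ L_\Phi+B+\Lambda',\alpha,\bar n]$
\STATE \hspace{4em}$+\Track^*[\,(\partial g_j(x_t)-\partial g_j(\bar x))^\top\nabla f_i(y_t);\ B+\Lambda',\alpha,n+m]$
\STATE $x_{t+1}=x_t-\eta F_t/\|F_t\|$, with $x_{t+1}=x_t$ if $F_t=0$
\ENDFOR
\RETURN $\widetilde x=x_I$, where $I$ is uniform over the $T/2$ indices with the smallest $\|F_t\|$
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec:rates}
Recall the quantity $\cC$ from \eqref{eq:V}--\eqref{eq:C}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:gap}--\ref{as:bounded}, for every $\ep>0$, Algorithm~\ref{alg} makes $\cO(\cC)$ IFO calls and its output satisfies $\EE\|\nabla\Phi(\widetilde x)\|^2\le\ep^2$.
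\end{theorem}

Since $V\le\sqrt mA$, we always have $\cC=\cO(n+m+\sqrt{n+m}(A+B)\Delta\ep^{-2})$. So the theorem contains the bound of \citet{yuan2019}, up to an absolute constant. It improves that bound even when $L_\Phi=A+B$: the product $\sqrt nB$ disappears, and $\sqrt mA$ is replaced by $V$, which tends to zero with $\ep$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,m\ge1$ and $M_f<\infty$, and suppose that
\begin{equation}\label{eq:range}
\ep^2\le c\,\Delta\min\{A,L_\Phi\}\qquad\text{and}\qquad L_\Phi\Delta\le G^2.
\end{equation}
Then in suitable dimensions $d,l$, for every randomized algorithm making at most $c\,\cC$ IFO calls, there is an instance satisfying the uniform version of Assumptions~\ref{as:gap}--\ref{as:bounded} on which $\|\nabla\Phi(\widetilde x)\|\ge2\ep$ with probability at least $3/4$.
\end{theorem}

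In the range \eqref{eq:range}, the dimension-free complexity is therefore $\Theta(\cC)$ under either version of the assumptions. If $L_\Phi\Delta>G^2$, Theorem~\ref{thm:lower} still applies with $\Delta$ replaced by $G^2/L_\Phi$, but we do not claim optimal dependence on $\Delta$ there.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] With no bound on the outer gradients, an $\ep$-accurate output can be found with
\[
\cO\Big(n+m+\sqrt{n+m}\,L_\Phi\Delta\ep^{-2}+m^{3/4}\sqrt{M_gL_fL_g}\,\Delta\ep^{-3/2}\Big)
\]
calls. The last term can be dropped if $\ep\le L_\Phi^2/(\sqrt m\,M_gL_fL_g)$.
\item[(ii)] If $\Delta,L_f,L_g,L_\Phi,M_f,M_g$ are fixed finite constants, then for small $\ep$ and all $n,m$ the optimal complexity is
\[
\Theta\big(m+\sqrt m\,\ep^{-2}+\min\{\sqrt n\,\ep^{-2},\ep^{-3}\}\big).
\]
\end{itemize}
\end{corollary}

Part (i) says that at high accuracy the single-level rate is attained, as if $g(x)$ were free. Part (ii) shows that the two levels are not symmetric. The dependence on $n$ saturates, whereas the term $\sqrt m\,\ep^{-2}$ cannot be improved for any $m$.

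To illustrate (i), take entropic risk with $\vartheta\le1$ and $C^2$ losses satisfying $0\le\ell_j\le1$, $\|\nabla\ell_j\|\le1$ and $\|\nabla^2\ell_j\|\le1$. Let $\kappa=e^{1/\vartheta}$ and $g_j=e^{\ell_j/\vartheta}$. Let $n=1$, with $f(y)=\vartheta\log y$ for $y\ge1$ and $f(y)=\vartheta(y-1)$ otherwise. We may take
\[
M_f=L_f=\vartheta,\qquad M_g=\kappa/\vartheta,\qquad L_g=2\kappa/\vartheta^2.
\]
The sampled gradient is $\pi_j\nabla\ell_j$ with $\pi_j=g_j/g$, and its derivative has norm at most $3\pi_j/\vartheta$. The $\pi_j$ lie in $[0,\kappa]$ and average to one, so $L_\Phi=3\sqrt\kappa/\vartheta$ is admissible. The coefficient of $\sqrt m\,\Delta\ep^{-2}$ thus falls from order $\kappa^2/\vartheta$ to order $\sqrt\kappa/\vartheta$. The coefficient of $m^{3/4}\Delta\ep^{-3/2}$ is of order $\kappa/\vartheta$.

\section{Conclusion}\label{sec:conclusion}
We have identified the IFO complexity of smooth non-convex finite-sum compositional optimization in the range \eqref{eq:range}. Its $\ep^{-2}$ term is at most that of a single-level problem with the same sampled gradients. The additional cost of estimating the inner value is $\Theta(m+V\Delta\ep^{-2})$, which grows at most like $\ep^{-3/2}$. We leave open the exact complexity outside \eqref{eq:range}, in low dimension, and for deeper compositions.

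\appendix
\section{Detailed Analysis of the Complexity Theorems}\label{sec:proofs}
The upper bound rests on the following lemma, proved in \S\ref{sec:key}.

\begin{lemma}\label{lem:key}
Suppose $2L_\Phi\Delta>\ep^2$. Then Algorithm~\ref{alg} satisfies $\en{F_t-\nabla\Phi(x_t)}\le39\alpha$ for all $t$. It makes $\cO(m+\bar n+(U+V)\Delta\ep^{-2})$ calls, where
\[
U=\begin{cases}
\sqrt{\bar n}\,L_\Phi+\sqrt{\bar m}\,L_\Phi&\text{in option (a)},\\
\sqrt{\bar n}\,A+\sqrt{\bar m}\,L_\Phi&\text{in option (b)},\\
\sqrt{\bar n}\,L_\Phi+\sqrt m\,B&\text{in option (c)}.
\end{cases}
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\nabla\Phi$ is the average of the $\psi_{ij}$, it is $L_\Phi$-Lipschitz. Hence $\|\nabla\Phi(x_0)\|^2\le2L_\Phi\Delta$, which justifies the immediate return. Assume now that $2L_\Phi\Delta>\ep^2$.

\emph{Accuracy.} Let $\zeta_t=\|F_t-\nabla\Phi(x_t)\|$. By smoothness,
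\[
\Phi(x_{t+1})\le\Phi(x_t)-\eta\|F_t\|+\eta\zeta_t+L_\Phi\eta^2/2,
\]
and this also holds when $F_t=0$. Summing, and using $\Delta/(T\eta)\le\alpha$ and $L_\Phi\eta=\alpha$, gives
\[
\frac1T\sum_t\|F_t\|\le\frac{3\alpha}2+\frac1T\sum_t\zeta_t.
\]
At least $T/2$ of the numbers $\|F_t\|$ are at least $\|F_I\|$, so $\|F_I\|\le\frac2T\sum_t\|F_t\|$. Lemma~\ref{lem:key} then gives $\en{F_I}\le81\alpha$. Given the trajectory, $I$ takes each value with probability at most $2/T$. Thus $\EE\zeta_I^2\le\frac2T\sum_t\EE\zeta_t^2\le2(39\alpha)^2$, and
\[
\en{\nabla\Phi(\widetilde x)}\le(81+39\sqrt2)\alpha\le\ep.
\]

\emph{Cost.} Let $U_*=\sqrt{\bar n}\min\{A,L_\Phi\}+\sqrt{\bar m}\min\{B,L_\Phi\}$. It suffices to show $U=\cO(U_*+V)$.

In option (a) we have $A\ge L_\Phi/2$, and either $B\ge L_\Phi$ or $n>m$. The latter implies $\bar n\ge\bar m$. In both cases $U\le4U_*$.

In option (b) we have $A<L_\Phi/2$. Since $L_\Phi\le A+B$, it follows that $B>L_\Phi/2$ and $U\le2U_*$.

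In option (c) we have $A\ge L_\Phi/2>B/2$. If $\bar m=m$, then $U\le2U_*$. Otherwise $\sqrt m\,\ep\ge G$. As $M_gL_fL_g=AB/G$, we then get
\[
V\ge\sqrt m\,\min\{\sqrt{AB},A,L_\Phi\}\ge\sqrt m\,B/2,
\]
so $U\le2U_*+2V$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
We use the next lemma, proved in \S\ref{sec:track}. It requires slow variation only of an \emph{ideal} family $\phi$, which the algorithm never evaluates.

\begin{lemma}[Tracking with inexact inputs]\label{lem:track}
Run $\Track[a_{k,t};\lambda,\delta,P]$ for $K$ steps, where $(a_{k,t})_k$ is determined before the tracker samples at time $t$. Suppose that random families $(\phi_{k,t})_k$ and a number $\omega\ge0$ satisfy
\[
\av{\phi_{k,t}-\phi_{k,t-1}}\le\lambda\eta\quad\text{surely},\qquad \en{a_{k,t}-\phi_{k,t}}\le\omega\delta.
\]
If restarts are sampled, suppose also that $\en{a_{k,t}}\le\delta\sqrt{S_0}$. Let $\bar\phi_t$ be the average of $(\phi_{k,t})_k$. Then
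\[
\en{\hat a_t-\bar\phi_t}\le3(1+\omega)\delta
\]
for every $t$, and the number of calls is $\cO(P+K\min\{P,\sqrt P\lambda\eta/\delta\})$.
\end{lemma}

Note that $T=\cO(L_\Phi\Delta\ep^{-2})$, and that every step has length at most $\eta$ whatever the estimation errors are.

\medskip\noindent\emph{The inner value.}
During an epoch, $\|x_t-\bar x\|\le(Q-1)\eta\le R$. On the ball of radius $R$ around $\bar x$,
\begin{equation}\label{eq:Lambda}
\av{\partial g_j(x)-\partial g_j(\bar x)}\le\min\{2M_g,L_gR\}\le\Lambda.
\end{equation}
Indeed, $\Lambda=2M_g$ or $\Lambda=2L_gR$, according to which term attains the maximum defining $R$. Integrating \eqref{eq:Lambda} along a step shows that the family of Taylor remainders changes by at most $\Lambda\eta$. Lemma~\ref{lem:track} with $\omega=0$ gives
\begin{equation}\label{eq:y}
\en{y_t-g(x_t)}\le3\tau,\qquad\text{that is,}\qquad M_gL_f\en{y_t-g(x_t)}\le3\alpha.
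\end{equation}
We have $\sqrt m\Lambda\eta/\tau=2m\eta/R$. Since $Q\le2\max\{1,R/\eta\}$,
\begin{equation}\label{eq:epoch}
Q\min\{m,m\eta/R\}\le2m.
\end{equation}
So the snapshot and this tracker cost $\cO(m)$ calls per epoch. There are at most $1+T/Q$ epochs, and
\[
\frac{mL_\Phi}Q\le\min\Big\{mL_\Phi,\frac{m\alpha}R\Big\}=\min\Big\{mL_\Phi,\ \sqrt mA,\ m^{3/4}\sqrt{M_gL_fL_g\alpha}\Big\}\le V.
\]
Therefore any cost of $\cO(m)$ per epoch sums to $\cO(m+V\Delta\ep^{-2})$.

\medskip\noindent\emph{Option (a).}
Take $\psi_{ij}(x_t)$ as the ideal family. It changes by at most $L_\Phi\eta$ per step, and $\omega=3$ is admissible by \eqref{eq:y}. The tracked family has norm at most $G\le\alpha\sqrt{S_0}$. The error is thus at most $12\alpha$, and the cost is $\cO(\bar n+\bar m+T\sqrt{\bar n+\bar m})$.

\medskip\noindent\emph{Option (b).}
For $v_t$, take $\nabla f_i(g(x_t))$ as the ideal family. It changes by at most $M_gL_f\eta$ per step, and $\omega=3$ is admissible by \eqref{eq:y}. Also $M_f\le(\alpha/M_g)\sqrt{S_0}$. Hence
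\[
\en{v_t-\nabla f(g(x_t))}\le12\alpha/M_g,
\]
at a cost of $\cO(\bar n+T\sqrt{\bar n}A/L_\Phi)$.

For $F_t$, take the ideal family $\partial g_j(x_t)^\top\nabla f(g(x_t))=\frac1n\sum_i\psi_{ij}(x_t)$. It changes by at most $L_\Phi\eta$ per step, and $\omega=12$ is admissible. The tracked family satisfies $\en{\partial g_j(x_t)^\top v_t}\le G+12\alpha\le\alpha\sqrt{S_0}$. The error is at most $39\alpha$, and the cost is $\cO(\bar m+T\sqrt{\bar m})$.

\medskip\noindent\emph{Option (c).}
Within an epoch define
\[
\chi_{ij}(x)=(\partial g_j(x)-\partial g_j(\bar x))^\top\nabla f_i(g(x)).
\]
By \eqref{eq:Lambda} and the product rule, $\chi_{ij}(x_t)$ changes by at most $(L_gM_f+\Lambda L_fM_g)\eta=(B+\Lambda')\eta$ per step. It is the ideal family for the second tracker, whose restarts are exact. Here $\omega=6$ is admissible, by \eqref{eq:y} and the bound $2M_g$ in \eqref{eq:Lambda}.

The ideal family for the first tracker is
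\[
\partial g(\bar x)^\top\nabla f_i(g(x_t))=\frac1m\sum_j\big(\psi_{ij}(x_t)-\chi_{ij}(x_t)\big).
\]
It changes by at most $(L_\Phi+B+\Lambda')\eta$ per step. Here $\omega=3$ is admissible, and the tracked family has norm at most $G$. The two ideal averages add up to $\nabla\Phi(x_t)$, so the error is at most $21\alpha+12\alpha$.

Both trackers have $P\le2m$, because $n\le m$. Moreover $\sqrt m\Lambda'\eta/\alpha=2m\eta/R$. An epoch of $K\le Q$ steps therefore costs
\[
\cO\Big(m+K\big(\sqrt{\bar n}+\sqrt m\,B/L_\Phi\big)+K\min\{m,m\eta/R\}\Big).
\]
The last term is $\cO(m)$ by \eqref{eq:epoch}. Summing over epochs completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Notation from the algorithm is not used in this proof. In particular $T$ and $R$ are new parameters. Every instance starts at the origin.

Fix integers $N,T,D\ge1$ and let $E=(\RR^D)^{N+1}$, with factors numbered $0,\dots,N$. For $t\in[T]$ and $0\le j\le N$, let $u_{t,j}\in E$ be a uniformly random coordinate vector of the $j$-th factor, all choices being independent. We call $u_{t,0},\dots,u_{t,N}$ the vectors of \emph{stage} $t$. They are orthonormal, so
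\[
k_t=N^{-1/2}\sum_{j=1}^Nu_{t,j}
\]
is a unit vector.

For $\xi\in E$ let $w(\xi)=\sqrt{1+\|\xi\|^2}$ and $p(\xi)=\nabla w(\xi)=\xi/w(\xi)$. Then $\|p\|<1$ and $\partial p=(\mathrm{Id}-pp^\top)/w$. Thus $\|\partial p\|\le1$, and differentiating again shows that the second derivative of $p$ has operator norm $\cO(1)$.

Fix smooth non-decreasing functions $\sigma_1,\sigma_2:\RR\to[0,1]$ with
\[
\sigma_1=0\text{ on }(-\infty,0.3],\quad\sigma_1=1\text{ on }[0.35,\infty),\quad\sigma_2=0\text{ on }(-\infty,0.4],\quad\sigma_2=1\text{ on }[0.5,\infty).
\]
Replacing $\sigma_1$ by its square, we may assume $(\sigma_1')^2=\cO(\sigma_1)$. Given unit vectors $e_1,\dots,e_T\in E$ and $x=(x^1,\dots,x^T)\in E^T$, put $a_0=1$, $a_t=\langle e_t,p(x^t)\rangle$ and
\[
H(x)=\sum_{t=1}^T\Big[\mu\,w(x^t)-\sigma_2(a_{t-1})(1+a_t)\Big].
\]
The following two lemmas are proved in \S\ref{sec:chain} and \S\ref{sec:hide}.

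\begin{lemma}[Chain]\label{lem:chain}
There is an absolute constant $\mu\in(0,1)$ for which
\[
H(0)-\inf H\le2T,\qquad\|\nabla H\|=\cO(\sqrt T),\qquad\|\nabla^2H\|=\cO(1),
\]
and $\|\nabla H(x)\|\ge\mu/4$ whenever $a_T<1/2$.
\end{lemma}

Consider a random instance built from the $u_{t,j}$, and fix $0<\nu\le1/(8\sqrt N)$. Suppose that a deterministic rule assigns to every query an index $j\in[N]$. Suppose it also assigns, to every query and every possible output, at most two \emph{test vectors} per stage, all in the unit ball of $E$. Call a query or an output \emph{$t$-blind} if each test vector $\xi$ of each stage $s\ge t$ satisfies
\[
|\langle u_{s,0},\xi\rangle|\le\nu,\qquad\langle k_s,\xi\rangle\le1/4.
\]
Call the instance \emph{hidden} if the answer to every $t$-blind query is given by a fixed function of $t$, the query, the vectors of the stages before $t$, and the single vector $u_{t,j}$.

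\begin{lemma}[Hiding]\label{lem:hide}
Let $D$ be large enough in terms of $N,T,\nu$. On a hidden instance, any algorithm making fewer than $\lceil N/64\rceil T$ calls has a $T$-blind output with probability at least $3/4$.
\end{lemma}

For each of the five terms of $\cC$, we give a hidden instance such that $NT$ is at least a constant times that term and $\|\nabla\Phi\|\ge2\ep$ at all $T$-blind outputs. The theorem follows by choosing the largest term, applying Lemma~\ref{lem:hide}, and fixing a realization of the instance by averaging. Below, $C\ge1$ is a sufficiently large absolute constant, and $c\le C^{-2}$. Then \eqref{eq:range} gives
\begin{equation}\label{eq:range2}
C^2\ep^2\le\Delta\min\{A,L_\Phi\},\qquad C\ep\le G.
\end{equation}

\paragraph{Instance I: the terms $V\Delta\ep^{-2}$ and $m$.}
The outer function will conceal the next descent direction $e_t$ until it is shown the key $k_t$. This key is part of the inner value, and each $g_j$ holds one piece of it.

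Let $N=m$, $e_t=u_{t,0}$ and $\gamma\in(0,1]$. Fix a smooth, compactly supported $\beta:\RR\to\RR$ with $\beta(r)=r$ for $|r|\le1$. For $(x,z)\in E^T\times E^T$ put $b_t=\langle k_t,p(z^t/\gamma)\rangle$, and define
\begin{align}
\hat g_j(x)&=\Big(x,\ \big(\gamma\sqrt m\,\sigma_1(a_{t-1})\,u_{t,j}\big)_{t\in[T]}\Big),\notag\\
\hat f(x,z)&=H(x)+\sum_{t=1}^T\sigma_2(a_{t-1})\cdot\gamma\beta(a_t/\gamma)\cdot\big(1-\sigma_2(b_t)\big).\label{eq:fhat}
\end{align}

\emph{The composition.} The average $\hat g$ of the $\hat g_j$ has blocks $z^t=\gamma\sigma_1(a_{t-1})k_t$. At the point $\hat g(x)$, for each $t$, either $a_{t-1}<0.4$, or $\sigma_1(a_{t-1})=1$ and so $b_t=1/\sqrt2>1/2$. In both cases the $t$-th summand of \eqref{eq:fhat} vanishes in a neighborhood of $\hat g(x)$. Hence $\nabla\hat f(\hat g(x))=(\nabla H(x),0)$, and
\begin{equation}\label{eq:composition}
\hat f\circ\hat g=H,\qquad\partial\hat g_j(x)^\top\nabla\hat f(\hat g(x))=\nabla H(x)\quad\text{for all }j.
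\end{equation}

\emph{Derivatives.} For the three factors of a summand in \eqref{eq:fhat}, the value, gradient and Hessian are of order at most
\[
(1,1,1),\qquad(\gamma,1,\gamma^{-1}),\qquad(1,\gamma^{-1},\gamma^{-2}),
\]
respectively. So the summand has gradient $\cO(1)$ and Hessian $\cO(1/\gamma)$. It involves only $x^{t-1},x^t,z^t$. Therefore $\|\nabla\hat f\|=\cO(\sqrt T)$ and $\|\nabla^2\hat f\|=\cO(1/\gamma)$.

The Jacobian of $\hat g_j$ consists of the identity and of the rank-one blocks
\[
\gamma\sqrt m\,u_{t,j}\big[\nabla_{x^{t-1}}\sigma_1(a_{t-1})\big]^\top,\qquad 2\le t\le T.
\]
These occupy distinct block rows and columns, and the $t$-th depends only on $x^{t-1}$. So $\|\partial\hat g_j\|\le1+\cO(\gamma\sqrt m)$, and $\partial\hat g_j$ is $\cO(\gamma\sqrt m)$-Lipschitz in the Frobenius norm. If $T=1$, then $\hat g_j$ is affine and $\|\partial\hat g_j\|=1$.

\emph{Hiding.} Take $\nu=\min\{\gamma/2,1/(8\sqrt N)\}$. The test vectors of stage $s$ are $p(x^s)$ and, for queries to $\hat f$, also $p(z^s/\gamma)$. A query to $\hat g_j$ has index $j$, and a query to $\hat f$ has index $1$.

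Near a $t$-blind query, $\sigma_1(a_s)=\sigma_2(a_s)=0$ for all $s\ge t$. There $\hat g_j$ involves only $u_{t,j}$ and the stages before $t$. Near a $t$-blind query to $\hat f$ we also have $\sigma_2(b_t)=0$ and $\gamma\beta(a_t/\gamma)=a_t$. Apart from the known terms $\mu w(x^s)$, all terms of $\hat f$ with index above $t$ vanish, and those with index $t$ add up to
\[
-\sigma_2(a_{t-1})(1+a_t)+\sigma_2(a_{t-1})a_t=-\sigma_2(a_{t-1}).
\]
So $\hat f$ involves only the stages before $t$ there, and the instance is hidden.

\emph{Scaling.} Let $C_1$ be an absolute bound on $\|\partial\hat g_j\|$ that is valid when $\gamma\sqrt m\le1$ or $T=1$. With $M=M_g/C_1$ and $R>0$, set
\[
g_j(x)=MR\,\hat g_j(x/R),\qquad f_i(y)=\frac{8\ep R}{\mu}\,\hat f\Big(\frac{y}{MR}\Big)\quad\text{for all }i\in[n].
\]
Test vectors are computed after undoing the scaling. By \eqref{eq:composition} and Lemma~\ref{lem:chain}, $\|\nabla\Phi\|\ge2\ep$ at $T$-blind outputs. The requirements on $\Delta$, $M_f$, $L_f$ and $L_\Phi$ follow, in this order, from
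\begin{equation}\label{eq:cond1}
C\ep RT\le\Delta,\qquad C\ep\sqrt T\le G,\qquad C\ep\le\gamma RA,\qquad C\ep\le RL_\Phi.
\end{equation}
Those on $M_g$ and $L_g$ are automatic if $T=1$, and otherwise follow from
\begin{equation}\label{eq:cond2}
\gamma\sqrt m\le1,\qquad C\gamma\sqrt m\,M_g\le RL_g.
\end{equation}

For the term $m$, take $T=1$, $\gamma=1$ and $R=\Delta/(C\ep)$. Then \eqref{eq:cond1} follows from \eqref{eq:range2}, and $NT=m$.

For the term $V\Delta\ep^{-2}$, take
\[
R=\frac{Cm\ep}V,\qquad\gamma=\frac V{mA},\qquad T=\Big\lfloor\frac{V\Delta}{C^2m\ep^2}\Big\rfloor.
\]
If $T=0$, the term is $\cO(m)$ and is already covered. Otherwise $NT=\Omega(V\Delta\ep^{-2})$. The first and third conditions in \eqref{eq:cond1} hold by construction. The second and fourth follow from $V\le mL_\Phi$ and $L_\Phi\Delta\le G^2$. The two conditions in \eqref{eq:cond2} are equivalent to $V\le\sqrt mA$ and $V^2\le m^{3/2}M_gL_fL_g\ep$, which hold by \eqref{eq:V}.

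\paragraph{Instance II: a Lipschitz single-level chain.}
Now let $e_t=k_t$, and put
\[
a_{t,j}=\sqrt N\langle u_{t,j},p(x^t)\rangle,\qquad S_t=\sum_{s\ge t}\sigma_1(a_s),\qquad\Gamma_t=\sigma_2(a_{t-1})\big(1-\sigma_2(S_t)\big),
\]
\[
h_j=H-\sum_{t=1}^T\Gamma_t\,(a_{t,j}-a_t),\qquad j\in[N].
\]
The $a_{t,j}$ average to $a_t$, so the $h_j$ average to $H$.

The support of $\Gamma_t$ lies in the closed set $\{a_{t-1}\ge0.4,\ S_t\le1/2\}$. These sets are pairwise disjoint, since $a_{t'-1}\ge0.4$ with $t'>t$ forces $S_t\ge1$. On the $t$-th set,
\[
\|\nabla S_t\|^2\le\sum_{s\ge t}\sigma_1'(a_s)^2=\cO(S_t)=\cO(1),
\]
and $\nabla^2S_t$ is block diagonal with bounded blocks. So the first two derivatives of $\Gamma_t$ are $\cO(1)$, and near any point at most one $\Gamma_t$ is non-zero. Consequently
\[
\|\nabla h_j\|=\cO(\sqrt T+\sqrt N),\qquad\|\nabla^2h_j\|=\cO(\sqrt N).
\]

Use the test vectors $p(x^s)$ and $\nu=1/(8\sqrt N)$, and give a query to $h_j$ the index $j$. Near a $t$-blind query, $\sigma_1(a_s)=\sigma_2(a_s)=0$ for $s\ge t$. Hence $\Gamma_s=0$ for $s>t$, and $\Gamma_t=\sigma_2(a_{t-1})$. Apart from the terms $\mu w(x^s)$, the terms of $h_j$ with index above $t$ vanish, and those with index $t$ add up to $-\sigma_2(a_{t-1})(1+a_{t,j})$. The remaining terms involve only earlier stages. So this family is hidden.

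\paragraph{Instance III: one stage.}
Let $T=1$ and $h_j(x)=2w(x)-\sqrt N\langle u_{1,j},x\rangle$, with the same test vectors and indices. This family is hidden, since $h_j$ involves only $u_{1,j}$. We have $\|\nabla h_j\|\le2+\sqrt N$ and $\|\nabla^2h_j\|\le2$. The average $2w(x)-\langle k_1,x\rangle$ is non-negative and equals $2$ at the origin. At a $1$-blind point, its derivative along $k_1$ is $2\langle k_1,p(x)\rangle-1\le-1/2$.

\paragraph{The remaining three terms.}
Let $(N',L)$ be either $(n,\min\{A,L_\Phi\})$ or $(m,\min\{B,L_\Phi\})$, and set
\[
N=\min\{N',\lfloor G^2/(C\ep)^2\rfloor\}.
\]
By \eqref{eq:range2}, $N\ge1$, and $N$ is of order $\bar n$ or $\bar m$, respectively.

Starting from Instance II or III, form $\tilde h_1,\dots,\tilde h_{N'}$ by listing each function $(16\ep R/\mu)\,h_j(x/R)$ exactly $\lfloor N'/N\rfloor$ times and filling the remaining places with zero. At least half of the places receive a listed function. So the average has gradient norm at least $2\ep$ at $T$-blind points. Its gap is at most $\Delta$, and all components are $G$-Lipschitz and $L$-smooth, provided that
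\begin{equation}\label{eq:cond3}
C\ep RT\le\Delta,\qquad C\ep\sqrt{\max\{T,N\}}\le G,\qquad C\ep\sqrt N\le RL.
\end{equation}
For Instance III the last condition can be replaced by $C\ep\le RL$.

We turn these functions into an instance of \eqref{eq:problem} by setting
\begin{align*}
g_j(x)&=M_gx,& f_i(y)&=\tilde h_i(y/M_g)&&\text{in the first case},\\
g_j(x)&=\tilde h_j(x)/M_f,& f_i(y)&=M_fy&&\text{in the second case, where }l=1.
\end{align*}
Then $\psi_{ij}$ equals $\nabla\tilde h_i$ or $\nabla\tilde h_j$, and the uniform assumptions hold by the choice of $L$. The linear level and the zero components do not depend on the random vectors, so the instance remains hidden.

For the term $\bar n$, use the first case with Instance III and $R=\Delta/(C\ep)$. The required conditions follow from \eqref{eq:range2} and the choice of $N$.

For the last two terms, use Instance II with
\[
R=\frac{C\ep\sqrt N}L,\qquad T=\Big\lfloor\frac{L\Delta}{C^2\sqrt N\ep^2}\Big\rfloor.
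\]
If $T=0$, then $\sqrt NL\Delta\ep^{-2}=\cO(N)$, which is covered by the term $\bar n$ or $m$. Otherwise \eqref{eq:cond3} holds because $L\Delta\le G^2$, and $NT=\Omega(\sqrt NL\Delta\ep^{-2})$. This accounts for all five terms. \qed

\subsection{Proof of Corollary~\ref{cor}}
For (i), apply Theorem~\ref{thm:upper} with $M_f=\infty$. Bound both minima in \eqref{eq:C} by $L_\Phi$, and bound $V$ by its first entry. Under the stated condition on $\ep$, this entry is at most $\sqrt mL_\Phi$.

For (ii), fixed constants give $V=\Theta(\sqrt m\min\{1,(m\ep^2)^{1/4}\})$. Hence $\sqrt{\bar m}+V=\Theta(\sqrt m)$, both when $m\le\ep^{-2}$ and when $m>\ep^{-2}$. Also $\sqrt{\bar n}=\Theta(\min\{\sqrt n,\ep^{-1}\})$. Now apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with gap $\min\{\Delta,G^2/L_\Phi\}$. \qed

\section{Detailed Proofs of Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:track}}\label{sec:track}
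\emph{Error.} Since $s\lambda\eta\le\rho$ and $\delta\le\rho$,
\[
\en{a_{k,t}-a_{k,t-s}}\le s\lambda\eta+2\omega\delta\le(1+2\omega)\rho.
\]
Let $\bar a_t$ be the average of $(a_{k,t})_k$. If $s$ divides $t$, then $\hat a_t-\bar a_t$ is the error of the latest restart plus the sampling errors of at most $q-1$ updates. The restart error has norm at most $\delta$ in $\en{\cdot}$.

Each sampling error has mean zero given everything drawn before it. Its second moment is at most $(1+2\omega)^2\rho^2/b$. These errors are therefore orthogonal, and since $(q-1)/b\le\delta^2/\rho^2$, their sum has norm at most $(1+2\omega)\delta$.

Replacing $\bar a_t$ by $\bar\phi_t$ adds at most $\omega\delta$. During skipped steps, $\bar\phi_t$ moves by at most $(s-1)\lambda\eta\le\delta$. The four contributions sum to $3(1+\omega)\delta$.

\emph{Cost.} Let $\theta=\lambda\eta/\delta$. The definition of $s$ gives $s\ge\rho/(2\lambda\eta)$, so $sq\ge\max\{1,\sqrt P/(2\theta)\}$. There are at most $1+K/(sq)$ restarts, and they cost $\cO(P+K\min\{P,\sqrt P\theta\})$ in total.

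Updates occur only if $q\ge2$. In that case $\theta\le\rho/\delta<\sqrt P$, so $\min\{P,\sqrt P\theta\}=\sqrt P\theta$. There are at most $K/s$ updates, and $b\le2\sqrt P\rho/\delta$. They cost $\cO(Kb/s)=\cO(K\sqrt P\theta)$ in total. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}
We have $H(0)\le\mu T$ and $H\ge\mu T-2T$. Each summand of $H$ has bounded first and second derivatives and involves at most two adjacent blocks. This gives the bounds on $\nabla H$ and $\nabla^2H$.

Let $\theta_*=1+2\max\sigma_2'$, $W=2\sqrt{\theta_*}$ and $\mu=1/(4W)$. Suppose $a_T<1/2$, and let $t$ be the first index with $a_t<1/2$. Then $\sigma_2(a_{t-1})=1$. Write $a=a_t$, $p=p(x^t)$ and $w=w(x^t)$. The $t$-th block of $\nabla H$ is
\[
\xi=\mu p-\theta\,\frac{e_t-ap}{w},\qquad\theta=1+\sigma_2'(a_t)(1+a_{t+1})\in[1,\theta_*],
\]
where $\theta=1$ if $t=T$. Since $1-\|p\|^2=w^{-2}$,
\[
\|\xi\|\ge\langle p,\xi\rangle=\mu\|p\|^2-\theta a/w^3.
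\]
There are three cases.
\begin{itemize}
\item If $a<-1/2$, then $\|\xi\|\ge\mu a^2\ge\mu/4$.
\item If $|a|\le1/2$ and $w\ge W$, then $w\ge2$ and $\|\xi\|\ge3\mu/4-\theta_*/(2W^3)=\mu/4$.
\item If $|a|\le1/2$ and $w<W$, then $\|e_t-ap\|\ge1/2$ and $\|\xi\|\ge1/(2W)-\mu=\mu$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{sec:hide}
Let $K=\lceil N/64\rceil$, and condition on the seed of the algorithm. By padding, we may assume that it makes exactly $KT-1$ calls. Treat the output as a final query, and divide the $KT$ queries into $T$ consecutive phases of length $K$.

Consider a simulated run in which every query of phase $t$ is answered by the fixed function in the definition of a hidden instance, whether or not the query is $t$-blind. After a query with index $j$ we declare $u_{t,j}$ revealed. At the end of phase $t$ we declare all of stage $t$ revealed.

In this run, each query and the choice of the next vector to reveal depend only on the vectors already revealed. So, given the history, the unrevealed vectors are still independent and uniform. If $\xi$ is a test vector of the current query and $u$ is an unrevealed vector of the same stage, then the conditional expectation of $\langle u,\xi\rangle^2$ is at most $1/D$.

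There are at most $2KT^2(N+1)$ such pairs in the whole run. Take $D\ge8KT^2(N+1)/\nu^2$. By Markov's inequality and a union bound, with probability at least $3/4$ all these pairs satisfy $|\langle u,\xi\rangle|\le\nu$.

On this event, consider a query of phase $t$ and a test vector $\xi$ of a stage $s\ge t$. The vector $u_{s,0}$ is unrevealed, and at most $K-1<N/64$ vectors of stage $s$ are revealed. By orthonormality,
\[
\langle k_s,\xi\rangle\le\sqrt{(K-1)/N}+\sqrt N\,\nu\le1/4.
\]
So every query of phase $t$ is $t$-blind, and its simulated answer is the true one. By induction the simulated and true runs coincide on this event. In particular, the true output is $T$-blind. \qed

\end{document}
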